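# Online PCA in Schatten Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The subspace found by PCA minimizes every Schatten $p$-norm of the matrix of residuals. In online PCA the subspace is chosen before each data point is seen, and the known regret bounds concern the Frobenius norm, $p=2$. We determine for which $p\in[1,\infty]$ sublinear regret is possible. If the learner must use orthogonal projections, it is possible only for $p=2$. If oblique projections are allowed, it is possible if and only if $2\le p\le4$ or $p=\infty$. A single parameter-free algorithm has regret $O(T^{2/3})$ in all of these norms at once. For each fixed $p\in[2,4]$, a corrected version of Gradient Descent has regret $O(\sqrt{nT\log T})$ in dimension $n$. The threshold at $p=4$ comes from operator monotonicity and disappears when the instances are diagonal.

## 1 Introduction

Principal Component Analysis (PCA) compresses points $x_1,\dots,x_T\in\mathbb R^n$ into a subspace of dimension $k<n$. In the online version [WK08, NKW13], the learner commits in trial $t$ to a possibly random orthogonal projection $P_t$ of rank $k$. It then receives a point with $\|x_t\|\le1$ and pays the squared length of the residual $r_t=x_t-P_tx_t$. Nie, Kotłowski and Warmuth [NKW13] showed that Gradient Descent (GD) and Matrix Exponentiated Gradient (MEG) pay only $O(\sqrt{kT})$ more than off-line PCA, and they proved matching lower bounds.

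The total loss in this game is the squared Frobenius norm of the residual matrix $[r_1,\dots,r_T]$. Off-line PCA has a stronger guarantee. By the Eckart–Young–Mirsky theorem [Mir60], it minimizes the $\ell_p$ norm of the singular values of the residual matrix, its *Schatten $p$-norm*, for every $p\ge1$. Larger values of $p$ penalize errors that accumulate along a common direction, so they distinguish an overlooked component of the data from scattered noise. We ask how much of this guarantee can be achieved online.

Let $C_t=\sum_{s\le t}x_sx_s^\top$ and $R_t=\sum_{s\le t}r_sr_s^\top$. **Throughout, $q=p/2$.** For a positive semi-definite matrix $M$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, write
$$\|M\|_q=\Big(\sum_i\lambda_i^q\Big)^{1/q},\qquad \tau_q(M)=\Big(\sum_{i>k}\lambda_i^q\Big)^{1/q},$$
with $\|M\|=\|M\|_\infty=\lambda_1$ and $\tau_\infty(M)=\lambda_{k+1}$. The squared Schatten $p$-norm of the residual matrix is $\|R_T\|_q$ for the learner and $\tau_q(C_T)$ for off-line PCA. For a fixed data sequence we define
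$$\mathrm{regret}_p=\mathbb E\,\|R_T\|_q-\tau_q(C_T).$$
For $p=2$ this is the usual regret.

We also consider learners that commit to an arbitrary matrix $A_t$ of rank at most $k$, so that $r_t=x_t-A_tx_t$. Such a learner still encodes each point by $k$ numbers. The extra freedom is useless off-line, and it is useless online when $p=2$. For other $p$ it changes the answer to whether regret $o(T)$ is possible:

| | $1\le p<2$ | $p=2$ | $2<p\le4$ | $4<p<\infty$ | $p=\infty$ |
|---|---|---|---|---|---|
| orthogonal projections | no | yes (known) | no | no | no |
| matrices of rank $\le k$ | no | yes (known) | **yes** | no | **yes** |

Here "no" means that for every $k$, in every sufficiently large dimension, all randomized algorithms have worst-case regret $\Omega(T)$.

The number 4 arises as follows. The marginal cost of a new residual $r$ is proportional to $r^\top R^{q-1}r$. With oblique projections the learner can keep $R\preceq C$ up to lower order terms. This controls the marginal cost when $s\mapsto s^{q-1}$ is operator monotone, that is, when $2\le p\le4$. For $4<p<\infty$ we turn a $2\times2$ failure of operator monotonicity into linear regret.

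**Related work and our contribution:** Later work on online PCA has addressed running time [AL17], memory [Mem26] and bandit feedback [BOS26], in each case for a loss that is a sum over trials. Karnin and Liberty [KL15] bound the spectral norm of the residuals in a different model [BGKL15], where the encoding is chosen after the point is seen and more than $k$ dimensions are used. They obtain squared error $\lambda_{k+1}(C_T)+\epsilon\lambda_1(C_T)$ with $O(k\epsilon^{-2}\log T)$ dimensions. The usefulness of non-orthogonal approximants for the spectral norm is classical; see Parrott's completion theorem [Par78] and the Schur method of van der Veen [Vee96].

Our loss is a *global cost* in the sense of Even-Dar et al. [EKMM09]; see also [Kwo20]. Their guarantees rely on the concavity of the optimal off-line cost, whereas $\tau_q$ is in general not concave for $q>1$.

We know of no earlier treatment of the cases $p\ne2$ in the table. Our first algorithm uses the squared distance potential of Blackwell's approachability theorem [Bla56]. Our second builds on the Incremental Off-line version of GD discussed in [NKW13]. The lower bounds of [NKW13] use a tournament among experts, and we also use a tournament. However, their reduction to diagonal instances cannot give our lower bounds for $p>2$.

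**Outline of the paper:** Section 2 presents the two algorithms and their regret bounds. Section 3 proves the lower bounds and completes the table. Section 4 lists open problems.

## 2 The online algorithms

We use the following standard facts; see [Bha97] for the matrix inequalities.

1. If $0\preceq M\preceq M'$ and $1\le q\le2$, then $M^{q-1}\preceq M'^{\,q-1}$ (Löwner–Heinz; we set $M^0=I$).
2. If $f$ is convex and continuously differentiable, then $M\mapsto\operatorname{tr}f(M)$ is convex with gradient $f'(M)$.
3. Let $N_+$ be the positive part of a symmetric matrix $N$. Since $\|N_+\|_F$ is the distance from $N$ to a convex cone, for symmetric $H$ we have
$$\tfrac12\|(N+H)_+\|_F^2\le\tfrac12\|N_+\|_F^2+\operatorname{tr}(N_+H)+\tfrac12\|H\|_F^2.$$
4. If $0\preceq W\preceq I$ and $\operatorname{tr}W\le k$, then $W$ is the mean of a random orthogonal projection onto at most $k$ vectors of any given eigenbasis of $W$ (cf. [WK08]).

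### 2.1 The Oblique Projection algorithm

The Oblique Projection algorithm (OP) maintains $C$, a matrix $M$ and a level $u$, all initially zero. The matrix $M$ is an upper bound on $R$, and the algorithm tries to keep it below both $C$ and $uI$. The current state determines
$$\Lambda=(M-C)_+,\qquad\Gamma=(M-uI)_+,\qquad\gamma=1+\|\Lambda+\Gamma\|^{1/2},$$
$$Z=\Lambda+\Gamma+\gamma I,\qquad W=Z^{-1/2}\Gamma Z^{-1/2}.$$
Thus $0\preceq W\preceq I$ and $\gamma I\preceq Z\preceq\gamma^2I$. Let $\delta=1/(2n)$. A trial has two parts.

**Raising the level.** Repeat the following while $\operatorname{tr}W>k$. From an orthonormal eigenbasis of $M$, choose the vector $e$ that maximizes $\zeta=e^\top Z^{-1}e$ among those with eigenvalue greater than $u$. Put $v=Z^{-1}e/\zeta$ and update
$$M\leftarrow M+\delta k\,vv^\top,\qquad u\leftarrow u+\delta.$$

**Prediction.** Draw an orthogonal projection $P$ of rank at most $k$ with mean $W$, and play the oblique projection $A=Z^{-1/2}PZ^{1/2}$. On receiving $x$, let $r=x-Ax$, add $xx^\top$ to $C$, and add $rr^\top$ to $M$.

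**Lemma 1.** *Each trial has finitely many raises. After $T$ trials, the potential $\Phi=\frac12\|\Lambda\|_F^2+\frac12\|\Gamma\|_F^2$ satisfies $\mathbb E\Phi=O(T^{4/3})$, with an absolute constant.*

*Proof.* At a raise, $k<\operatorname{tr}(Z^{-1}\Gamma)\le\zeta\operatorname{tr}\Gamma$. Also $e^\top v=1$ and $\gamma\|v\|^2\le v^\top Zv=1/\zeta\le\gamma^2$, so $1\le\|v\|^2\le\gamma$. By Fact 3, the change in $\Phi$ is at most
$$\delta\Big(\frac k\zeta-k\gamma\|v\|^2-\operatorname{tr}\Gamma\Big)+\delta^2\Big(k^2\|v\|^4+\frac n2\Big)\le\delta\gamma\|v\|^2\Big(-k+\delta k^2+\frac{\delta n}2\Big)\le0.$$
A raise requires $u<\|M\|\le\|C\|+\sqrt{2\Phi}$, so the loop terminates.

At a prediction, $r^\top Zr=x^\top Z^{1/2}(I-P)Z^{1/2}x\le\gamma^2$, which gives $\|r\|^2\le\gamma$. The mean of $r^\top Zr$ over $P$ is $x^\top(Z-\Gamma)x\le x^\top\Lambda x+\gamma$. By Fact 3, the change in $\Phi$ is at most
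$$r^\top Zr-\gamma\|r\|^2-x^\top\Lambda x+\|r\|^4+\tfrac12.$$
The mean of this is at most $\gamma+\frac12\le\frac32+(4\Phi)^{1/4}$.

Let $\phi$ be the largest value of $\mathbb E\Phi$ at the end of a trial $t\le T$. Jensen's inequality gives $\phi\le T(\frac32+(4\phi)^{1/4})$, and the claim follows. ∎

The learner's loss involves all eigenvalues of $R$, while the comparator's loss omits the top $k$ eigenvalues of $C$. The next lemma shows that the mass added to $M$ by the raises pays for this difference.

**Lemma 2.** *For $q\in[1,2]\cup\{\infty\}$, at all times,*
$$\|R\|_q\le\tau_q(C)+\|\Lambda\|_q+\sqrt k\,\|\Gamma\|_F+1.$$

*Proof.* The matrix $M$ only increases, and $M\succeq R$. Let $\bar u=\max\{u-\delta,0\}$. A raise requires $\operatorname{rank}\Gamma>k$, so
$$\bar u\le\lambda_{k+1}(M)\le\tau_q(M).$$
For $i\le k$ let $d_i=\lambda_i(M)-\bar u$. Then $0\le d_i\le\lambda_i(\Gamma)+\delta$, and hence $d=\sum_{i\le k}d_i\le\sqrt k\|\Gamma\|_F+1$. We claim that
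$$\|R\|_q\le\tau_q(M)+d.\tag{1}$$
For $q=\infty$ this follows from $\|R\|\le\lambda_1(M)=\bar u+d_1$.

For $q\in[1,2]$, consider $\Psi=\operatorname{tr}M^q-\operatorname{tr}R^q$. A prediction changes $\Psi$ by
$$q\int_0^1r^\top\big[(M+s\,rr^\top)^{q-1}-(R+s\,rr^\top)^{q-1}\big]r\,ds,\tag{2}$$
which is non-negative by Fact 1. By Fact 2, a raise from level $u$ increases $\Psi$ by at least
$$q\delta k\,v^\top M^{q-1}v\ge q\delta k\,u^{q-1}(e^\top v)^2=q\delta k\,u^{q-1}.$$
Summing over the raises gives $\Psi\ge k\bar u^q$. Therefore
$$\operatorname{tr}R^q\le\tau_q(M)^q+\sum_{i\le k}\big[(\bar u+d_i)^q-\bar u^q\big].$$
By convexity, the $i$th bracket does not decrease when $\bar u$ is replaced by $\tau_q(M)+d_1+\dots+d_{i-1}$. The sum then telescopes, which proves (1).

Finally, $M\preceq C+\Lambda$, and $\tau_q$ is the distance in $\|\cdot\|_q$ to the matrices of rank at most $k$. Hence $\tau_q(M)\le\tau_q(C+\Lambda)\le\tau_q(C)+\|\Lambda\|_q$. ∎

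**Theorem 1.** *For every sequence of length $T$, and simultaneously for all $p\in[2,4]\cup\{\infty\}$, the OP algorithm satisfies*
$$\mathrm{regret}_p=O\big((\sqrt k+n^{2/p-1/2})\,T^{2/3}\big).$$
*In particular, for $p=4$ and $p=\infty$ its regret is $O(\sqrt k\,T^{2/3})$ in every dimension.*

*Proof.* Combine the two lemmas, using $\|\Lambda\|\le\|\Lambda\|_F$ and, for $q\le2$, $\|\Lambda\|_q\le n^{1/q-1/2}\|\Lambda\|_F$. ∎

In Lemma 2, the restriction $q\le2$ was needed only for the sign of (2). Suppose that all points are multiples of standard basis vectors, and that OP uses this basis as its eigenbasis. Then all matrices are diagonal, the projections $A$ are orthogonal, and (2) is non-negative for every $q\ge1$. So on diagonal instances, orthogonal projections achieve sublinear regret for all $p\ge2$.

### 2.2 The Corrected GD algorithm

We now fix $p\in[2,4]$ and $T\ge2$, and improve the dependence on $T$. Let
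$$\eta=\sqrt{k/T},\qquad\epsilon=\sqrt{(n\ln T)/T},\qquad\alpha=1-\epsilon.$$
If $\epsilon>1/4$, the algorithm plays $A_t=0$ and has regret at most $T\le4\epsilon T$. Assume from now on that $\epsilon\le1/4$.

Let $\psi(s)=\min\{1,\max\{0,\eta s\}\}$, and let $\theta_t$ be the least $\theta\ge0$ with $\operatorname{tr}\psi(C_{t-1}-\theta I)\le k$. This threshold is non-decreasing in $t$ and is at most $\lambda_{k+1}(C_{t-1})$. The matrix $\psi(C_{t-1}-\theta_tI)$ is the parameter of Incremental Off-line GD under the constraint that the trace is at most $k$. Draw a projection $P_t$ with this mean, onto at most $k$ eigenvectors of $C_{t-1}$.

We correct $P_t$ so that $R$ stays essentially below $C$. With $g(s)=(s+4)^{q-1}$, define
$$G_t=g(C_{t-1}),\qquad D_t=(1+t/T)I+C_t-\alpha R_t,$$
$$U_t=\|R_{t-1}\|+\lambda_{k+1}(C_{t-1})+\sqrt T+4,\qquad\omega_t=U_t^{q-1},\qquad c_t=2\omega_t/\epsilon.$$
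Corrected GD plays
$$A_t=(c_tD_{t-1}^{-1}+G_t)^{-1}G_tP_t,$$
which has rank at most $k$. The proof below shows that $D_t$ remains positive definite.

**Theorem 2.** *For $2\le p\le4$, Corrected GD has $\mathrm{regret}_p=O(\sqrt{nT\log T})$ on every sequence of length $T$, with an absolute constant.*

*Proof.* Write $\omega=\omega_{T+1}$ and $\tau=\tau_q(C_T)$. We use summation by parts in the following form: if $w_t\ge0$ is non-decreasing and $s_0=0$, then $\sum_{t\le T}w_t(s_t-s_{t-1})\le2w_T\max_t|s_t|$.

*The weighted loss of GD.* Let $b_t=x_t^\top G_t(I-P_t)x_t$. The eigenvectors omitted by $P_t$ have eigenvalue less than $\theta_t+1/\eta$, so
$$0\le b_t\le g(\theta_t+1/\eta)\le\omega_t.$$
The conditional mean of $b_t$ is $\bar b_t=x_t^\top\varphi_{\theta_t}'(C_{t-1})x_t$, where
$$\varphi_\theta(\lambda)=\int_0^\lambda g(s)\big(1-\psi(s-\theta)\big)\,ds.$$
The function $\varphi_{\theta_t}(\lambda)+\eta\omega\lambda^2/2$ is convex, so Fact 2 gives
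$$\bar b_t\le\operatorname{tr}\varphi_{\theta_t}(C_t)-\operatorname{tr}\varphi_{\theta_t}(C_{t-1})+\eta\omega/2.$$
For $\theta_t\le\theta<\theta_{t+1}$ we have $\partial_\theta\operatorname{tr}\varphi_\theta(C_t)\ge g(\theta)\operatorname{tr}\psi(C_t-\theta I)\ge kg(\theta)$. Summing over $t$, and now writing $\theta=\theta_{T+1}$,
$$\sum_t\bar b_t\le\operatorname{tr}\varphi_\theta(C_T)-k\int_0^\theta g+\eta\omega T/2.$$
Each of the top $k$ eigenvalues contributes at most $\int_0^\theta g+\omega/\eta$ to this trace. Every other eigenvalue $\lambda$ contributes at most $\int_0^\lambda g\le\lambda^q/q+4\omega$.

Let $\xi=\max_t|\sum_{s\le t}(b_s-\bar b_s)/\omega_s|$. The summands are martingale differences bounded by 1, so $\mathbb E\xi\le2\sqrt T$ by Doob's inequality. Summation by parts yields
$$\sum_tb_t\le\tau^q/q+\omega\,(2\sqrt{kT}+4n+2\xi).\tag{3}$$

*The cost of the correction.* Suppose that $D=D_{t-1}\succ0$, and drop the index $t$ elsewhere. Note that $G$ and $P$ commute. The reconstruction $y=Ax$ minimizes
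$$c\,y^\top D^{-1}y+(Px-y)^\top G(Px-y).$$
Since $s^{q-1}$ lies below its tangent at $U$, and $C_{t-1}+(4-U)I\preceq D$, we have $G\preceq\omega_t(I+D/U)$. As a candidate for $y$, take the component of $Px$ in the eigenspaces of $D$ with eigenvalues above $U$. This shows that the minimum is at most $\max\{c/U,2\omega_t\}=2\omega_t$, because $\epsilon U\ge1$. Using $r=(I-P)x+(Px-y)$, we obtain
$$h:=y^\top D^{-1}y\le\epsilon,\qquad r^\top Gr\le6\omega_t,\qquad\nu:=\frac{r^\top Gr-b}{c}\in[-\epsilon/2,\,3\epsilon].$$

Let $Z=cD^{-1}+G$ and $Y=Z-GP$. Then $0\prec Y\preceq Z$ and $r=Z^{-1}Yx$, so $r^\top Zr\le x^\top Yx$. With $a=x^\top D^{-1}x$ and $m=x^\top D^{-1}y$, this says
$$\nu\le a-r^\top D^{-1}r=2m-h.$$
The determinant formula for a rank two update gives
$$\frac{\det(D+xx^\top-\alpha rr^\top)}{\det D}=1+\alpha(2m-h)+\alpha m^2+a(\epsilon-\alpha h)\ge1+\alpha\nu>0.$$
The matrix in the numerator has at most one non-positive eigenvalue, so it is positive definite. Hence $D_t\succeq I/T$, which completes the induction.

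It follows that $L_t=\ln\det D_t$ satisfies $L_0=0$, $|L_t|\le n\ln(T+2)$ and $L_t-L_{t-1}\ge\alpha\nu_t-9\epsilon^2$. Summation by parts gives
$$\sum_t(r_t^\top G_tr_t-b_t)=\sum_tc_t\nu_t\le\frac{2\omega}{\alpha\epsilon}\big(2n\ln(T+2)+9\epsilon^2T\big)=O(\omega\epsilon T).\tag{4}$$

*The Schatten norm.* Since $D_t\succ0$, we have $\alpha R_t\preceq C_{t-1}+4I$. Facts 2 and 1 give
$$\operatorname{tr}R_t^q-\operatorname{tr}R_{t-1}^q\le q\,r_t^\top R_t^{q-1}r_t\le(q/\alpha)\,r_t^\top G_tr_t.$$
Let $\rho=\|R_T\|_q$. By (3) and (4), $\alpha\rho^q\le\tau^q+O(\omega(\epsilon T+\xi))$.

If $\rho\ge\tau+\sqrt T$, then $\omega=O(\rho^{q-1})$, and division by $\rho^{q-1}$ gives $\alpha\rho\le\tau+O(\epsilon T+\xi)$. Since $\tau\le T$, we have $\rho\le\tau+O(\epsilon T+\xi)$ in every case. Taking expectations finishes the proof. ∎

## 3 Lower bounds and learnable norms

Our lower bounds for general algorithms allow the learner extra power. It fixes a subspace $V_t$ of dimension at most $k$, and may choose any reconstruction in $V_t$ after seeing $x_t$. Constants in $\Omega(T)$ may depend on $p$ and $k$.

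A *schedule* is a random sequence $\Delta_1,\dots,\Delta_J$ of positive semi-definite matrices with finitely many outcomes. Write $\Delta=\sum_j\Delta_j$, and let $1/\kappa$ bound all the traces $\operatorname{tr}\Delta_j$. A schedule generates data in $J$ stages of $T'=\lfloor T/J\rfloor$ trials each, followed by zero vectors. In stage $j$ the points are i.i.d. with second moment $\kappa\Delta_j$. Specifically, we draw an eigenvector of $\Delta_j$ with probability proportional to its eigenvalue and scale it to length $\sqrt{\kappa\operatorname{tr}\Delta_j}$. Then $C_T/(\kappa T')\to\Delta$ boundedly and in probability.

For $Z\succeq0$, the quantity $r_t^\top Zr_t$ is at least the squared distance from $Z^{1/2}x_t$ to $Z^{1/2}V_t$. In stage $j$, given the past and $\Delta_j$, this squared distance has mean at least
$$\kappa\sum_{i>k}\lambda_i(\Delta_j^{1/2}Z\Delta_j^{1/2}).\tag{5}$$

The following lemma reduces the lower bounds for $p>2$ to finite calculations with $k=1$. Let $\bar\tau_q$ denote $\tau_q$ for $k=1$, and define
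$$\ell(Z,S)=\operatorname{tr}(ZS)-\lambda_1(S^{1/2}ZS^{1/2}),$$
$$\ell^\perp(Z,S)=\min_{\|\beta\|\le1}\operatorname{tr}\big(Z(I-\beta\beta^\top)S(I-\beta\beta^\top)\big)\ \ge\ \ell(Z,S).$$

**Lemma 3.** *Let $1\le q\le\infty$ and $1/q+1/q^*=1$. Consider a schedule in $\mathbb R^d$ and a matrix $Z\succeq0$ determined by its outcome. Let $Z_j=\mathbb E[Z\mid\Delta_1,\dots,\Delta_j]$. If*
$$\mathbb E\sum_j\ell(Z_j,\Delta_j)>\mathbb E\big[\|Z\|_{q^*}\bar\tau_q(\Delta)\big],\tag{6}$$
*then for every $k$ and every $n\ge d+k-1$, all algorithms have worst-case $\mathrm{regret}_p=\Omega(T)$. If (6) holds with $\ell^\perp$ in place of $\ell$, the same is true of all algorithms that use orthogonal projections.*

*Proof.* Append $k-1$ coordinates on which every $\Delta_j$ equals $KI$ and $Z$ equals $\sigma I$. Fill any remaining coordinates with zeros. After this padding, $\|Z\|_{q^*}$ has grown by at most $k\sigma$, and $\tau_q(\Delta)$ is at most the original $\bar\tau_q(\Delta)$. Fix $\sigma>0$ so small that (6) remains strict with this larger right side.

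For large $K$, the bound (5) for the padded $Z_j$ and $\Delta_j$ equals the original $\kappa\ell(Z_j,\Delta_j)$.

For orthogonal projections, replace (5) by $\kappa\min_P\operatorname{tr}(Z_j(I-P)\Delta_j(I-P))$. This minimum stays bounded as $K\to\infty$, so every limit point of minimizers contains the $k-1$ appended coordinates in its range. The rest of such a projection has rank at most one. Hence the limit inferior of the bound is at least the original $\kappa\ell^\perp(Z_j,\Delta_j)$.

Given $\Delta_1,\dots,\Delta_j$, the residuals of stage $j$ are independent of $Z$. Thus $\mathbb E\,r_t^\top Zr_t=\mathbb E\,r_t^\top Z_jr_t$. It follows that $\mathbb E\operatorname{tr}(ZR_T)/(\kappa T')$ is at least the left side of (6), up to an error that vanishes as $K\to\infty$.

On the other hand, let $\mathcal R$ be the worst-case regret. Hölder's inequality gives
$$\mathbb E\operatorname{tr}(ZR_T)\le\mathbb E\big[\|Z\|_{q^*}\|R_T\|_q\big]\le\mathbb E\big[\|Z\|_{q^*}(\tau_q(C_T)+\mathcal R)\big].$$
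Fix $K$ large, divide by $\kappa T'$, and let $T\to\infty$. ∎

For $1<q<\infty$ we will take $Z=M^{q-1}$ for a suitable $M\succeq0$. Young's inequality then gives
$$\|Z\|_{q^*}\bar\tau_q(\Delta)\le(1-1/q)\operatorname{tr}M^q+\bar\tau_q(\Delta)^q/q.\tag{7}$$

### 3.1 Lower bounds for general algorithms

We begin with the failure of operator monotonicity in the plane.

**Lemma 4.** *Let $2<q<\infty$, let $e,f$ be an orthonormal basis of $\mathbb R^2$, and let $z=e+f$. There exist $Y\succeq0$ and $\epsilon,c\in(0,1)$ such that $N=ee^\top+\epsilon zz^\top$ and $\rho=\lambda_1(N)>1$ satisfy*
$$q\epsilon\,z^\top(N+Y)^{q-1}z\le(1-c)(\rho^q-1).$$

*Proof.* Let $y=e-(q-1)f$. As $s\downarrow0$, the matrix $ee^\top+s\,yy^\top$ has top eigenvalue $1+s+O(s^2)$, with unit eigenvector $e-(q-1)sf+O(s^2)$. Its other eigenvalue is $O(s)$. Since $q-1>1$,
$$z^\top(ee^\top+s\,yy^\top)^{q-1}z=1-(q-1)s+o(s).$$
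Fix $Y=s\,yy^\top$ so that this value is $1-2c$ with $c>0$. By continuity, $z^\top(N+Y)^{q-1}z\le1-c$ for small $\epsilon$. Finally, $\rho\ge e^\top Ne=1+\epsilon$, so $\rho^q-1\ge q\epsilon$. ∎

We repeat this step in many orthogonal blocks and eliminate blocks at random. Off-line PCA will spend its single dimension on the last survivor. Any block that the learner helps is likely to be eliminated, and the matrix $Y$ then reduces the value of that help.

**Theorem 3.** *For $4<p<\infty$ there is a $d$ such that, for every $k$ and every $n\ge d+k-1$, all algorithms have worst-case $\mathrm{regret}_p=\Omega(T)$.*

*Proof.* Take $Y,\epsilon,c,\rho$ from Lemma 4. We first construct one block, with orthonormal basis $f_0,\dots,f_J$. Let $z_0=e_0=f_0$, $N_0=f_0f_0^\top$ and $Y_0=0$. For $j\ge1$ let
$$z_j=\sqrt{\epsilon\rho^{j-1}}\,(e_{j-1}+f_j),\qquad N_j=N_{j-1}+z_jz_j^\top.$$
Let $e_j$ be a top unit eigenvector of $N_j$, and let $Y_j$ be the copy of $\rho^{j-1}Y$ on the plane with basis $e_{j-1},f_j$.

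By induction, this plane is invariant under $N_j$, the restriction of $N_j$ to it is a copy of $\rho^{j-1}N$, and $\lambda_1(N_j)=\rho^j$. By Lemma 4, the number $H=\sum_{j=0}^Jz_j^\top(N_j+Y_j)^{q-1}z_j$ satisfies
$$qH\le q+(1-c)(\rho^{Jq}-1)<\rho^{Jq},\tag{8}$$
where we fix $J$ large enough for the last inequality.

Now take $B^{J+1}$ orthogonal copies of the block, all initially active. In stage $j=0,\dots,J$, the matrix $\Delta_j$ equals $z_jz_j^\top$ on each active block and is zero elsewhere. After the stage, a uniformly random fraction $1/B$ of the active blocks remains active. One winner is left after stage $J$. In a final stage, each block eliminated after stage $j$ receives $Y_j$, and the winner receives $Ke_Je_J^\top$, with $K$ large.

Let $M$ be $\Delta$ without the term $Ke_Je_J^\top$, and let $Z=M^{q-1}$. Thus $M$ equals $N_j+Y_j$ on a block eliminated after stage $j$, and equals $N_J$ on the winner.

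For $j\le J$, the matrix $\Delta_j^{1/2}Z_j\Delta_j^{1/2}$ is block diagonal with blocks of rank at most one. An active block is eliminated after this stage with probability $1-1/B$, so
$$\lambda_1(\Delta_j^{1/2}Z_j\Delta_j^{1/2})=z_j^\top(N_j+Y_j)^{q-1}z_j+O(1/B).$$
In the final stage the top eigenvalue is $Ke_J^\top Ze_J$, which cancels the contribution of $Ke_Je_J^\top$ to the trace in $\ell$. The remaining traces add up in expectation to $\mathbb E\operatorname{tr}(ZM)$. Hence the left side of (6) is
$$\mathbb E\operatorname{tr}M^q-H+O(1/B).$$

For large $K$ we have $\bar\tau_q(\Delta)^q=\operatorname{tr}M^q-\rho^{Jq}$. By (7), the right side of (6) is at most $\mathbb E\operatorname{tr}M^q-\rho^{Jq}/q$. By (8), inequality (6) holds for large $B$. ∎

For $p<2$ the obstruction is concavity, and diagonal instances suffice.

**Theorem 4.** *For $1\le p<2$ and all $n>k$, all algorithms have worst-case $\mathrm{regret}_p=\Omega(T)$.*

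*Proof.* Let $\Pi$ be the projection onto the first $k+1$ coordinates, and let $a$ be a uniformly random one of these coordinate vectors. For large $L$, define $\sigma$ by $\sigma^{-q}=L^q+1$. Use the schedule
$$\Delta_1=\Pi,\qquad\Delta_2=Laa^\top+(L/\sigma)(\Pi-aa^\top).$$
Then $\tau_q(\Delta)=L+1$. Let $R'$ and $R''$ be the contributions of the two stages to $R=R_T/(\kappa T')$.

Apply (5) with $Z=I$ in the first stage and with $Z=aa^\top+\sigma(I-aa^\top)$ in the second. The squared distances lie in $[0,1]$. By Azuma's inequality, with probability tending to one,
$$\operatorname{tr}R'\ge\tfrac12\qquad\text{and}\qquad a^\top R''a+\sigma\operatorname{tr}R''\ge L-1.$$
If $\operatorname{tr}R\ge1/\sigma$, then $\operatorname{tr}R^q\ge(\operatorname{tr}R)^q\ge L^q+1$, since $q<1$. Otherwise $a^\top R''a\ge L-2$.

Consider two blocks of the residual matrix: the rows other than $a$ in the first stage, and row $a$ in the second stage. They share no rows or columns. By the pinching inequality [Bha97], deleting all other entries does not increase the Schatten $p$-norm. For $p\le2$ this norm dominates the Frobenius norm on each block. Therefore
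$$\operatorname{tr}R^q\ge(\operatorname{tr}R'-a^\top R'a)^q+(a^\top R''a)^q.$$

At most one coordinate carries more than half of $\operatorname{tr}R'$, and $a$ is independent of $R'$. So the first term is at least $1/4$ with probability at least $1/2-o(1)$. Altogether,
$$\liminf_{T\to\infty}\mathbb E\operatorname{tr}R^q\ge(L-2)^q+\tfrac18.$$
For large $L$ this exceeds $(L+1)^q$. Jensen's inequality gives $\mathbb E\|R\|_q\ge(\mathbb E\operatorname{tr}R^q)^{1/q}$, and the theorem follows. ∎

Together with Theorem 1, these bounds give the second row of the table.

**Corollary 1.** *Let $1\le p\le\infty$. With matrices of rank at most $k$, regret $o(T)$ is achievable for all $n$ and $k$ if and only if $2\le p\le4$ or $p=\infty$. The OP algorithm achieves it in all of these cases.*

### 3.2 Lower bound for orthogonal projections

**Theorem 5.** *For $2<p\le\infty$ there is a $d$ such that, for every $k$ and every $n\ge d+k-1$, all algorithms that use orthogonal projections have worst-case $\mathrm{regret}_p=\Omega(T)$.*

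*Proof.* Both schedules below select a random coordinate vector $e$ and use a further, fixed coordinate vector $f$. Put $a=(e+f)/\sqrt2$, $a'=(e-f)/\sqrt2$ and $S=aa^\top+Ka'a'^\top$. If $Z$ is positive definite on the plane of $e$ and $f$, then
$$\ell^\perp(Z,S)\to a^\top Za\qquad\text{as }K\to\infty,\tag{9}$$
because a bounded cost forces $\beta\beta^\top\to a'a'^\top$.

*The case $p=\infty$.* Let $\Delta_1$ be the identity on $B$ coordinates, let $e$ be a uniformly random one of them, and let $\Delta_2=S/2$. The quadratic form of $\Delta$ is at most 1 on unit vectors orthogonal to $a'$, so $\lambda_2(\Delta)\le1$.

The matrix $ee^\top+\frac12aa^\top$ has an eigenvalue greater than 1. Hence there is a $Z$, supported and positive definite on the plane, with $\operatorname{tr}Z=1$ and $e^\top Ze+\frac12a^\top Za>1$. Use the same $2\times2$ matrix for every choice of $e$.

The right side of (6) is at most 1. On the left, the first stage contributes at least $\ell(Z_1,\Delta_1)=(1-1/B)\,e^\top Ze$. By (9), the contribution of the second stage tends to $\frac12a^\top Za$. So (6) holds with $\ell^\perp$ for large $B$ and $K$.

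*The case $2<p<\infty$.* Let $Z^\circ=ee^\top+aa^\top$. Since $a^\top Z^\circ a=3/2$, by (9) we can fix $K$ with $\ell^\perp(Z^\circ,S)>1$. Start with $B^J$ active coordinates, and let $v$ be one more coordinate vector. The schedule is as follows.

- In each of the stages $1,\dots,J$, every active coordinate receives $1/J$, and then a uniformly random fraction $1/B$ remains active. The winner is $e$.
- Next, $\Delta_{J+1}=\epsilon S$.
- Finally, $\Delta_{J+2}=Laa^\top+K'vv^\top$ with probability $\pi=L^{1-q}$, and $\Delta_{J+2}=0$ otherwise. Here $K'$ is large compared with the other parameters.

Let $M$ be $\Delta$ without the term $K'vv^\top$. Put $Z=(M+vv^\top)^{q-1}$ in the outcome of probability $\pi$, and $Z=M^{q-1}$ otherwise.

In the former outcome, (7) applied to $M+vv^\top$ gives the bound $\operatorname{tr}M^q+1$. In the latter, (7) gives $\operatorname{tr}M^q-\lambda_1(M)^q/q$, where $\lambda_1(M)\ge1+\epsilon\,e^\top Se$. So the right side of (6) is at most
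$$\mathbb E\operatorname{tr}M^q-1/q-\epsilon\,e^\top Se+O(\pi).\tag{10}$$

Let $N=ee^\top+\epsilon S$. The plane is invariant under $Z_{J+1}$, whose restriction to it is
$$\bar Z=(1-\pi)N^{q-1}+\pi(N+Laa^\top)^{q-1}.$$
In all stages other than $J+1$, use $\ell^\perp\ge\ell$ and compute as in Theorem 3. This shows that the left side of (6), with $\ell^\perp$, is at least
$$\mathbb E\operatorname{tr}M^q-\frac1J\sum_{j=1}^J\Big(\frac jJ\Big)^{q-1}-O(1/B)-\epsilon\big[\operatorname{tr}(\bar ZS)-\ell^\perp(\bar Z,S)\big].\tag{11}$$

Subtract (10) from (11), and let $B\to\infty$, then $J\to\infty$, then $L\to\infty$. The Riemann sum tends to $1/q$. The matrix $\bar Z$ tends to $N^{q-1}+aa^\top$, which in turn tends to $Z^\circ$ as $\epsilon\to0$.

Since $\ell^\perp$ is continuous and $\operatorname{tr}(Z^\circ S)=e^\top Se+1$, the limit of the difference is
$$\epsilon\,\big[\ell^\perp(Z^\circ,S)-1\big]+o(\epsilon).$$
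This is positive for small $\epsilon$. Hence (6) holds with $\ell^\perp$ for some finite choice of the parameters. ∎

Combining Theorems 4 and 5 with the known bounds for $p=2$ gives the first row of the table.

**Corollary 2.** *Let $1\le p\le\infty$. With orthogonal projections, regret $o(T)$ is achievable for all $n$ and $k$ if and only if $p=2$. In particular, no tuning of GD or MEG achieves it for any other $p$.*

## 4 Conclusion

Off-line, one orthogonal projection is optimal in every Schatten norm. Online, orthogonal projections can match it only in the Frobenius norm. Oblique projections extend the range exactly to $[2,4]\cup\{\infty\}$, and one algorithm covers this whole range.

We have not determined the optimal rates. At $p=2$, the lower bound of [NKW13] shows that the dependence on $T$ in Theorem 2 is optimal up to $\sqrt{\log T}$. We have no matching lower bound for $2<p\le4$ or $p=\infty$. The main open question is whether a single algorithm can have the dimension-free regret $O(\sqrt{kT})$ throughout the learnable range. It is also open whether the threshold at $p=4$ appears in small dimensions, since our tournaments need a dimension that grows as $p$ decreases to 4.
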